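# Chance Constrained Selection of the Best with Replayed Seeds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider selecting the best of $k$ simulated solutions subject to a failure probability of at most $\gamma$, with feasibility tolerance $\varepsilon$ and error probability $\alpha$. A test based on a solution's own outputs needs order $\gamma/\varepsilon^2$ replications near the feasibility boundary. We determine how far this cost can be reduced when random number seeds may be replayed in any order and the procedure must be valid under every dependence among solutions. If the failure events have VC dimension at most $d$ and breadth at most $h\ge d$, the optimal worst-case cost per solution as $k\to\infty$ is
$$\gamma n^*+\min\{h,n^*\},\qquad n^*=\min\{\sqrt d/\varepsilon,\ \gamma/\varepsilon^2\},$$
up to a factor of order $\log^2(1/(\alpha\varepsilon))$. One procedure attains this cost without knowing $d$ or $h$. For nested failure events, and for joint chance constraints with a fixed number of random right-hand sides, the total cost for every $k$ is at most $(\gamma/\varepsilon)(k+1/\varepsilon)$ up to logarithmic factors. We assume $2\varepsilon\le\gamma\le0.1$ and $\alpha\le0.05$. The bounds exclude the cost of ranking the solutions by their primary performance measure, which does not depend on $\gamma$ or $\varepsilon$.

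*Keywords:* simulation; ranking and selection; chance constraints; common random numbers; sample complexity

## 1. Introduction

Ranking and selection procedures use simulation to choose among finitely many solutions. Often the chosen solution must also meet a service requirement, such as a small probability of a stockout. Hong et al. (2015) call this problem *chance constrained selection of the best* (CCSB). Their procedure tests every solution for feasibility and then compares the survivors. Each test takes order $\gamma/\varepsilon^2$ replications near the boundary, so the first stage is expensive when there are many solutions or when failures are rare.

Other constrained procedures also judge the feasibility of a solution from its own outputs (Andradóttir and Kim 2010, Batur and Kim 2010, Healey et al. 2014, Katz-Samuels and Scott 2019). Where common random numbers (CRN) are allowed, their purpose is to sharpen comparisons of the objective. Kim et al. (2026), in a recent treatment of probability constraints, note that CRN are generally not recommended for feasibility determination.

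An example suggests that this misses an opportunity. With $k=101$, $\gamma=0.1$ and $\varepsilon=0.02$, the test of Hong et al. rejects a solution that fails on 795 of 8,862 seeds. A barely infeasible solution needs about 7,950 replications to show that many failures. Because the sample size is fixed, however, the order of the seeds does not affect the decision. If the next solution fails on the same seeds, then running those seeds first rejects it in 795 replications. This shortcut only proves infeasibility. That is nearly all that selection requires, because only one solution must be certified feasible.

In this paper we determine how much such *replay* can save. The answer involves two parameters of the failure events. One is their Vapnik–Chervonenkis (VC) dimension $d$. The other is their *breadth* $h$, the largest number of solutions of which each fails in some scenario where the others succeed. Under the parameter ranges in the abstract, we prove three results about feasibility effort, all up to logarithmic factors.

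1. As $k\to\infty$, the minimax cost per solution is $\gamma n^*+\min\{h,n^*\}$ (Theorems 2 and 5). It follows that every model containing a scenario that always fails and one that never fails has one of three costs per solution: $\gamma/\varepsilon^2$, $1/\varepsilon$ or $\gamma/\varepsilon$ (Corollary 4). For fixed relative tolerance $\varepsilon/\gamma$, the last does not grow as failures become rare.

2. For every $k$, the total cost is at most $(\gamma/\varepsilon)(k+1/\varepsilon)$ for nested failure events and for joint constraints with a fixed number of random right-hand sides (Corollaries 1 and 2). Separate tests cost $(\gamma/\varepsilon)(k\times1/\varepsilon)$. These results follow from a general bound that is minimax optimal in terms of the overlap and similarity of the failure events (Theorems 3 and 6).

3. If the top-ranked half of the solutions are barely infeasible, no valid procedure costs less than $(\gamma/\varepsilon)(k+1/\varepsilon)$, whatever the dependence. Using CRN in the usual fixed order then costs at least $k/\varepsilon$ (Theorem 4).

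Structure affects only the cost of our procedure. Its statistical guarantee holds for every joint distribution.

Our work is related to several other lines of research. Saad et al. (2023) exploit unknown covariances in best-arm identification, using shared scenarios that are not revisited. Pearce et al. (2022) choose seeds adaptively under a Gaussian process model. Tolochinsky et al. (2026) and Fisch et al. (2026) use matrix completion to evaluate many models on shared test cases, in the spirit of prediction-powered inference (Angelopoulos et al. 2023). We are not aware of bounds like ours in this literature.

We also borrow several tools. The telescoping estimator in §3.2 comes from multilevel Monte Carlo (Heinrich 2001, Giles 2008). The skipping rule in §3.1 is a one-sided form of the selective sampling of Cohn et al. (1994), and breadth is a one-sided form of the star number of Hanneke and Yang (2015). Our overlap parameter is a version of the total sensitivity of Langberg and Schulman (2010).

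We formulate the problem in §2, develop two feasibility screens in §3, and combine them in §4. Multiple secondary measures are treated in §5 and lower bounds in §6. We conclude in §7.

## 2. Problem Formulation and Solution Overview

Seeds $1,2,\ldots$ index independent, unobserved scenarios drawn from a probability space $(\Omega,P)$. A *replication* simulates one solution $i$ on one seed of our choice, new or old. It returns the primary and secondary outputs $X_i(\omega)$ and $Y_i(\omega)$ for that seed's scenario $\omega$. Let $Z_i$ be the indicator of the *failure event* $\{Y_i<0\}$, and let $p_i=\mathrm E Z_i$. The problem is
$$\max_{i=1,\ldots,k}\ \mathrm E X_i\quad\text{s.t.}\quad p_i\le\gamma .$$

A solution is *feasible* if $p_i\le\gamma$ and *clearly feasible* if $p_i\le\gamma-\varepsilon$. Following Hong et al. (2015), a *good selection* is a feasible solution whose mean is less than $\delta$ below that of the best clearly feasible solution. If no solution is clearly feasible, we may return any feasible solution or none.

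Throughout, $0<2\varepsilon\le\gamma\le0.1$, $0<\alpha\le0.05$ and $\lambda=\log(1/(\alpha\varepsilon))$. The letters $C$ and $c$ denote positive universal constants that may change from line to line. The notation $\tilde O$ hides powers of $\lambda$ and $\log(2k)$.

**Reduction to a ranked search.** Suppose each $X_i$ is normal with unknown mean and variance $\sigma_i^2$. Apply the two-stage estimator of Stein (1945) to each solution, with error probability $\alpha/(2k)$ and $\lceil\log(4k/\alpha)\rceil$ degrees of freedom. With probability at least $1-\alpha/2$, all estimation errors are less than $\delta/2$. The tail bound $\Pr\{t_\nu>x\}\le(1+x^2/\nu)^{-\nu/2}$ shows that the expected cost is
$$O\Big(\log(k/\alpha)\sum_i(1+\sigma_i^2/\delta^2)\Big).\tag{1}$$

Relabel the solutions in decreasing order of estimated mean. It remains to return an index $\hat\imath\in\{1,\ldots,k+1\}$, where $k+1$ means "none." The answer is *correct* if it is feasible or equals $k+1$, and no clearly feasible solution has a smaller index. When the estimates are accurate, a correct answer is a good selection.

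From now on we study this ranked search. A procedure is *valid* if, on every instance, it stops almost surely and is correct with probability at least $1-\alpha$. We write $N$ for its number of replications and $N_i$ for the number spent on solution $i$. Our lower bounds also apply to CCSB itself: append a solution that never fails, and use independent primary outputs with means $-\delta,-2\delta,\ldots$.

**Structural parameters.** The *VC dimension* is the largest number of scenarios on which the $Z_i$ show all binary patterns. The *breadth* is the largest order of an identity submatrix of $(Z_i(\omega))_{i,\omega}$, up to reordering. The VC dimension is at most the breadth. For $1\le d\le h\le\infty$, define
$$n^*=\min\{\sqrt d/\varepsilon,\ \gamma/\varepsilon^2\},\qquad \kappa(d,h)=\gamma n^*+\min\{h,n^*\}.$$

For bounds at finite $k$, let
$$w(\omega)=\max_i Z_i(\omega)\min\{1,\gamma/p_i\},\qquad u=\max\{\gamma,\mathrm E w\}\le1 .$$
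We call $u$ the *overlap parameter*. It is the probability that some solution fails, with grossly infeasible solutions discounted. The *tree length* $\tau$ is the length of a minimum spanning tree on $0,Z_1,\ldots,Z_k$ under the distance $\mathrm E[w|Z-Z'|]$.

If the breadth is at most $h$, then any union of failure events is a union of at most $h$ of them, since each member of a minimal cover has a private scenario. Hence $P\{w\ge t\}\le h\gamma/t$, and integration gives
$$u\le h\gamma\log(e/\gamma).\tag{2}$$

Our procedure knows none of these parameters. It repeats three steps.

**Scouting.** Simulate a few random solutions, called *scouts*, on many seeds.

**Screening.** Use the scouts to choose the seeds on which the other solutions are run. *A skipped seed is recorded as a success, so the screen measures a lower bound on the failure probability.*

**Certification.** Test a few random solutions directly. *Accepting one removes every solution ranked below it.*

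## 3. Feasibility Screens

Call solution $i$ *heavy* if $p_i>\gamma-\varepsilon/2$ and *light* otherwise. A screen receives a set $R$ of $r$ solutions, an integer budget $Q$ and an error level $\beta\le\varepsilon$. It should reject most heavy solutions while protecting any given clearly feasible one. Set
$$\Lambda=\log\frac1\beta,\quad J=\Big\lceil\log_2\frac{16\gamma}{\varepsilon}\Big\rceil,\quad n=\Big\lceil\frac{112\Lambda}{\varepsilon}\Big\rceil,\quad n_\ell=2^{J-\ell}n\quad(1\le\ell\le J).$$
Then $896\Lambda\gamma/\varepsilon^2\le n_1\le C\Lambda\gamma/\varepsilon^2$. Also $J$ and $\log n_1$ are $O(\Lambda)$, and $4J+7\le2/\varepsilon$.

We write $Pg$ for the mean of $g$ under $P$ and use the following standard inequality.

**Lemma 1.** *Let $|g|\le1$ and $0<\theta\le1$. Let $P'$ be the average over $\nu$ draws from $P$, taken independently or without replacement from a finite population. For either sign,*
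$$\mathrm E\exp\{\theta\nu[\pm(P'-P)g-\theta P|g|]\}\le1 .$$
*Hence $\pm(P'-P)g\le\theta P|g|+\Lambda/(\theta\nu)$ with probability at least $1-\beta$.*

*Proof.* For independent draws, use $e^x\le1+x+x^2$ for $|x|\le1$. Sampling without replacement does not increase the expectation of a convex function of the sum (Hoeffding 1963, Theorem 4). Markov's inequality gives the last claim. ∎

Taking $\theta=\varepsilon/(16\gamma)$ gives a fact about the failure frequency $\hat p_i$ on $n_1$ fresh seeds. For $x\le\gamma$, each of the following holds with probability at least $1-\beta$:
$$p_i\le x\ \Rightarrow\ \hat p_i\le x+\varepsilon/8,\qquad p_i>x\ \Rightarrow\ \hat p_i>x-\varepsilon/8.\tag{3}$$

### 3.1. The Matching Screen

Suppose the scouts have been simulated on a pool of seeds. We *read* solution $i$ along a list of pool seeds as follows. Initially all scouts are active. At each seed, simulate $i$ if some active scout fails there, and otherwise record a success. Whenever $i$ is simulated and succeeds, deactivate every scout that fails on that seed.

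**Lemma 2.** *The recorded values $\tilde Z_i$ satisfy $\tilde Z_i\le Z_i$, with equality if some scout agrees with $i$ on the whole pool. If the list is exchangeable and has length $\nu$, and the breadth is at most $h$, then the expected number of simulated successes is at most $h(1+\log\nu)$.*

*Proof.* The inequality is immediate. A scout that agrees with $i$ is never deactivated, so in that case no failure is skipped.

Call a list entry *safe* if $Z_i=0$ there. No active scout fails on a skipped entry. Thus a scout is active exactly when it has failed on no earlier safe entry.

Among the first $t$ entries, call a safe entry *exposed* if some scout fails on it and on no other safe entry among those $t$. Entry $t$ is a simulated success exactly when it is exposed. The exposed entries and their scouts form an identity submatrix, so there are at most $h$ of them. By exchangeability, entry $t$ is exposed with probability at most $h/t$. Sum over $t$. ∎

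**Procedure 1 (Matching Screen)**

*Step 1.* Draw a pool of $n_1$ fresh seeds, and let $\bar P$ denote the pool average. Draw $s=\lfloor Q/n_1\rfloor$ scouts independently and uniformly from $R$, and simulate them on the pool.

*Step 2.* Read each $i\in R$ along a random permutation of the pool. Stop and reject $i$ once more than $(\gamma-3\varepsilon/4)n_1$ failures are recorded.

*Step 3.* For each $\nu\in\{n_1,\ldots,n_J\}$, set $\theta=32\Lambda/(\varepsilon\nu)\le2/7$ and make the following pass through $R$.

- Read $i$ along two independent lists, each of $\nu$ uniform draws with replacement from the pool. Stop and reject $i$ once either reading records more than $2\gamma\nu$ failures.
- Otherwise, using only the first reading, let $B$ be the failure indicator of a scout that agrees with it. Take $B=0$ if there is none.
- With $P'$ the average over the second list, reject $i$ if
$$T_i=\bar PB+P'\big(\tilde Z_i-B-\theta|\tilde Z_i-B|\big)>\gamma-3\varepsilon/4 .$$

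Any pass in Step 2 or 3 that would exceed $Q$ replications is abandoned and rejects nothing.

**Lemma 3.** *Procedure 1 uses at most $(J+2)Q$ replications. It rejects a given clearly feasible solution with probability at most $(3J+1)\beta$. If the VC dimension is at most $d$ and the breadth at most $h$, the expected number of heavy solutions not rejected is at most*
$$Cr\big(\beta/\varepsilon+q/Q\big),\tag{4}$$
*where $q=\Lambda\kappa(d,h)r+\Pi n_1$ and $\Pi=\min\{r,(n_1+1)^d\}$.*

*Proof.* The cost is immediate.

*Protection.* Let $i$ be clearly feasible. By (3), $\bar PZ_i\le\gamma-7\varepsilon/8$ except with probability $\beta$. Condition on such a pool. Step 2 cannot reject $i$. By Lemma 1 with parameter $1/2$, each list in Step 3 contains more than $2\gamma\nu$ failures with probability at most $\beta$.

Now condition also on $B$, and let $D=Z_i-B$. The map $x\mapsto x-\theta|x|$ is increasing, so $T_i\le\bar PB+P'(D-\theta|D|)$. For $x\in\{-1,0,1\}$ and $\theta\le1/2$, we have $e^{\theta x-\theta^2|x|}\le1+\theta x$. Markov's inequality therefore gives, except with probability $\beta$,
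$$T_i\le\bar PB+\bar PD+\Lambda/(\theta\nu)=\bar PZ_i+\varepsilon/32 .$$
This is below the rejection threshold. A union bound proves the second claim.

*Power.* By Sauer's lemma, the solutions in $R$ show at most $\Pi$ patterns on the pool. Call a solution *matched* if some scout has its pattern. Among $s+1$ random solutions, at most $\Pi$ have a pattern that occurs only once. By exchangeability, the expected unmatched fraction of $R$ is at most $\Pi/(s+1)\le\Pi n_1/Q$.

By (3), a heavy solution has $\bar PZ_i>\gamma-5\varepsilon/8$ except with probability $\beta$. Suppose this holds and $i$ is matched, so that its readings are exact. Ignoring abandonment for now, Step 2 rejects it.

In Step 3, a pattern at pool distance $e$ from $Z_i$ agrees with the first list with probability at most $\exp(-e\nu)$. Thus, except with probability $\beta$,
$$e:=\bar P|Z_i-B|\le(\log\Pi+\Lambda)/\nu .$$
Apply Lemma 1 to $D$ with parameter $\theta$ and to $|D|$ with parameter $1/2$. Except with probability $2\beta$,
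$$T_i\ge\bar PZ_i-\tfrac52\theta e-\varepsilon/16 .$$
So $i$ is rejected if $\nu^2\ge1280\Lambda(\log\Pi+\Lambda)/\varepsilon^2$. This holds once $\nu\ge C\Lambda\sqrt d/\varepsilon$.

Consider the pass with the smallest such $\nu$, or Step 2 if there is none. Its lists have length $\nu=O(\Lambda n^*)$. By Lemma 2, its expected cost is at most
$$2r\big(2\gamma\nu+1+\min\{\nu,h(1+\log\nu)\}\big)\le C\Lambda\kappa(d,h)r .$$
It is therefore abandoned with probability at most $C\Lambda\kappa(d,h)r/Q$. Adding the exceptional probabilities proves (4). ∎

**Remark 1.** The first list predicts the failure event with error about $d/\nu$. The second measures the residual with standard deviation about $\sqrt d/\nu$. This explains the term $\sqrt d/\varepsilon$. The price is the setup cost $\Pi n_1$, which the next screen avoids.

### 3.2. The Multilevel Screen

A *completion rule* reads at most $Q$ entries of an $r\times f$ binary matrix and outputs a binary estimate of the whole matrix. It reads every entry if $rf\le Q$.

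We say that the rule has *parameters* $(a,L)$ on an instance, with $a\ge1$, if there is a function $b\ge0$ with $\mathrm E[wb]\le L$ and the following property. For the failure matrix of any $r$ solutions on any scenarios $\omega_1,\ldots,\omega_f$,
$$\mathrm E[\text{fraction of wrong entries}]\le\frac{\log(2f)}{Q}\Big(ar+\sum_{j=1}^f b(\omega_j)\Big).\tag{5}$$
Two such rules are given in §3.3.

**Procedure 2 (Multilevel Screen)**

*Step 1.* Let $s_\ell=\lfloor\min\{Q/n_\ell,1/\beta\}\rfloor$. Draw scouts $I_1,\ldots,I_{s_J}$ independently and uniformly from $R$. Let $\hat p_t$ be the failure frequency of scout $t$ on $n$ fresh seeds of its own, and set $v_t=\min\{1,2\gamma/\hat p_t\}$.

*Step 2.* Draw a set $S_1$ of $n_1$ fresh seeds. Attach to each an independent mark $V$, uniform on $[0,1]$. Define the events
$$F_t=\{Z_{I_t}=1,\ V\le v_t\},\qquad M_\ell=\bigcup_{t\le s_\ell}F_t .$$

*Step 3.* For $\ell=1,\ldots,J$, simulate the first $s_\ell$ scouts on $S_\ell$ to identify $S_\ell\cap M_\ell$. Consider the failure matrix of $R$ on these seeds.

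- If $\ell<J$, apply the completion rule. Then draw $S_{\ell+1}$ as a uniformly random half of $S_\ell$.
- If $\ell=J$, read the whole matrix, unless it has more than $Q$ entries. In that case stop and reject nothing.

Let $B_{i\ell}$ be the resulting row for solution $i$, extended by zero to all of $S_\ell$. Put $B_{i0}=0$.

*Step 4.* Let $P_\ell$ be the average over $S_\ell$, and let $\theta_\ell=2^{\ell-J}/12$. Reject $i$ if
$$T_i=\sum_{\ell=1}^J P_\ell(B_{i\ell}-B_{i,\ell-1})-2\sum_{\ell=1}^J\theta_\ell P_J|B_{iJ}-B_{i,\ell-1}|>\gamma-\frac{7\varepsilon}8 .$$

**Lemma 4.** *Procedure 2 uses at most $(2J+1)Q$ replications. With any completion rule, it rejects a given clearly feasible solution with probability at most $(J+1)\beta$. If the rule has parameters $(a,L)$, the expected number of heavy solutions not rejected satisfies (4) with*
$$q=\Lambda^3\,\frac u\varepsilon\Big(\sqrt a\,r+\frac{1+L}{\varepsilon}\Big).$$

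*Proof.* Step 1 costs at most $Q$, and each level costs at most $2Q$.

*Protection.* Fix $i$ and condition on Step 1. Let $P_0$ be the joint law of $(\omega,V)$. Put $G=Z_i1_{M_J}$, and for the analysis set $B_{iJ}=G$ even if the procedure stops early. Define
$$D_\ell=G-B_{i,\ell-1},\qquad e_\ell=P_{\ell-1}|D_\ell| .$$
Telescoping gives
$$T_i=P_0G+\sum_{\ell=1}^J(P_\ell-P_{\ell-1})D_\ell-2\sum_{\ell=1}^J\theta_\ell P_J|D_\ell| .$$

For $\ell>1$, condition on all scenarios and marks and on the history through $B_{i,\ell-1}$. Then $D_\ell$ is fixed, and both $S_\ell$ and $S_J$ are uniform subsamples of $S_{\ell-1}$. For $\ell=1$, each consists of independent draws from $P_0$.

Because $\theta_\ell n_\ell=n/12$ for every $\ell$, we can apply the exponential inequality of Lemma 1 successively over the levels. We also apply the lemma to $|D_\ell|$ with parameter $1/2$. Each one-sided inequality below then fails with probability at most $\beta$:
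$$\pm\sum_\ell(P_\ell-P_{\ell-1})D_\ell\le\sum_\ell\theta_\ell e_\ell+\frac{12\Lambda}n,\qquad \frac{e_\ell}2-\frac{2\Lambda}n\le P_J|D_\ell|\le\frac{3e_\ell}2+\frac{2\Lambda}n .\tag{6}$$
Since $\sum\theta_\ell<1/6$, we get $T_i\le P_0G+13\Lambda/n\le p_i+\varepsilon/8$ except with probability $(J+1)\beta$. This proves the second claim.

*A lower bound on $T_i$.* Let $\pi_\ell=P_0(Z_i1_{M_\ell})$, with $\pi_0=0$. Let $\eta_{i\ell}=P_\ell|Z_i1_{M_\ell}-B_{i\ell}|$ be the completion error. We have $e_1=\pi_J$. The events $M_\ell$ increase with $\ell$, and $S_\ell$ consists of independent draws from $P_0$. So for $1\le\ell<J$, except with probability $\beta$,
$$e_{\ell+1}\le\tfrac32(\pi_J-\pi_\ell)+2\Lambda/n+\eta_{i\ell}.$$
Combining this with (6) gives, except with probability $2J\beta$,
$$\begin{aligned}T_i&\ge\pi_J-\sum_{\ell=0}^{J-1}2^{\ell-J}(\pi_J-\pi_\ell)-\sum_{\ell=1}^{J-1}2^{\ell-J}\eta_{i\ell}-\frac{14\Lambda}n\\&\ge\sum_{\ell=1}^{J-1}2^{\ell-J}(\pi_\ell-\eta_{i\ell})-\frac\varepsilon8 .\end{aligned}$$
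The weights $2^{\ell-J}=n/n_\ell$ in the last sum total at least $1-\varepsilon/(8\gamma)$. With $g_{i\ell}=(\gamma-\varepsilon/2-\pi_\ell)^+$, we obtain
$$T_i\ge\gamma-\frac{3\varepsilon}4-W_i,\qquad W_i=\sum_{\ell=1}^{J-1}\frac n{n_\ell}(g_{i\ell}+\eta_{i\ell}).\tag{7}$$
Thus $T_i$ exceeds the threshold when $W_i<\varepsilon/8$. We now remove the conditioning and bound the average of $W_i$ over heavy solutions.

*Failures missed by the scouts.* Call scout $t$ *calibrated* if $v_t/\min\{1,\gamma/p_{I_t}\}\in[1,8]$. By Lemma 1,
$$|\hat p_t-p_{I_t}|\le p_{I_t}/2+4\Lambda/n\le p_{I_t}/2+\gamma/56$$
except with probability $2\beta^2$, and this inequality implies calibration. For a calibrated scout, $F_t$ lies in $U=\{V\le8w(\omega)\}$, and $P_0(U)\le8u$. If the scout is also heavy, then $P_0(F_t)\ge\gamma-\varepsilon/2$.

Take the first $s_\ell$ scouts and one further independent scout $I$. Replace the events of uncalibrated scouts by the empty set. The parts of these $s_\ell+1$ events that belong to no other event are disjoint subsets of $U$. By exchangeability, each has expected probability at most $8u/(s_\ell+1)$.

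If $I$ is heavy and calibrated, its part has probability at least $g_{I\ell}$. Given $I$, calibration is independent of $M_\ell$ and has probability at least $1/2$. Hence
$$\frac1r\sum_{i\text{ heavy}}\mathrm E g_{i\ell}\le\frac{16u}{s_\ell+1}\le16u\Big(\frac{n_\ell}Q+\beta\Big).\tag{8}$$

*Completion errors.* Let $\mathcal E_\ell$ be the event that all scouts are calibrated and $|S_\ell\cap U|\le13un_\ell$. There are at most $1/\beta$ scouts, and $u\ge\gamma$. So by Lemma 1, all the $\mathcal E_\ell$ hold except with probability $(J+2)\beta$.

The event $\mathcal E_\ell$ is determined before the completion at level $\ell$. On it, the matrix has at most $13un_\ell$ columns, all in $U$. Since $P_0(b1_U)\le8L$, (5) gives
$$\frac1r\sum_i\mathrm E[\eta_{i\ell};\mathcal E_\ell]\le\frac{C\Lambda u(ar+Ln_\ell)}Q\,1\{13urn_\ell>Q\}.\tag{9}$$

The sum of $1/n_\ell$ over levels with $13urn_\ell>Q$ is at most $26ur/Q$. Insert (8) and (9) into (7), and apply Markov's inequality at level $\varepsilon/8$. The expected number of heavy survivors, divided by $r$, is at most
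$$C\Big[\frac\beta\varepsilon+\frac{\Lambda^3u(1+L)}{\varepsilon^2Q}+\Big(\frac{\Lambda\sqrt a\,ur}{\varepsilon Q}\Big)^2\Big]+1\{13urn>Q\}.$$
The indicator accounts for early stopping and is at most $13urn/Q$. If $q\le Q$, the whole expression is at most $C(\beta/\varepsilon+q/Q)$. If $q>Q$, (4) is trivial. ∎

### 3.3. Two Completion Rules

**Nearest neighbor.** Read $s=\lfloor Q/(2f)\rfloor$ rows and $t=\lfloor Q/(2r)\rfloor$ columns, drawn independently and uniformly. The candidates are the sampled rows and the zero row. Replace each row by the candidate closest to it on the sampled columns. This takes polynomial time.

**Shortest description.** Enumerate as $\Psi_1,\Psi_2,\ldots$ the Boolean formulas in polynomial inequalities with integer coefficients in two finite lists of variables $(x,\xi)$. An instance is *semialgebraic* if $Z_i(\omega)=\Psi_t(x_i,\xi(\omega))$ for some $t$, some real vectors $x_i$, and some random vector $\xi$. Real coefficients can be included as constant coordinates of $\xi$.

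Let $K_t$ be the number of $r\times f$ matrices of the form $(\Psi_t(x_i,\xi_j))$. Give a matrix the weight $\max 1/(2t^2K_t)$, taken over the formulas that produce it. Read $Q$ independent uniform entries, and output a consistent matrix of largest weight. This is the Occam rule of Blumer et al. (1987). It needs no knowledge of the formula, but we do not claim that it is computationally efficient.

**Lemma 5.** *(a) The nearest-neighbor rule has parameters $(C\log(2k),C\tau)$. If the VC dimension is at most $d$, it also has parameters $(Cd,C\tau)$.*

*(b) On a semialgebraic instance, the shortest-description rule has parameters that depend only on the formula.*

*Proof.* (a) We may assume $t\ge1$, since otherwise (5) is trivial. Let $b_0(\omega)$ count the edges of the minimum spanning tree whose endpoints disagree at $\omega$. Then $\mathrm E[wb_0]=\tau$. On the given columns, the tree has Hamming length $T=\sum_jb_0(\omega_j)$.

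Doubling the tree gives a tour of length at most $2T$ through the zero row and any $s+1$ rows. By exchangeability, the normalized distance $\rho$ from a random row to its nearest candidate satisfies
$$\mathrm E\rho\le\frac{2T}{f(s+1)}\le\frac{4T}Q .$$

Let $\Pi$ be the number of distinct rows. Apply Lemma 1 with parameter $1/2$ to the distance from a fixed row to each candidate. Except with probability $2(\Pi+1)e^{-z}$, the selected candidate is at distance at most $3\rho+8z/t$. Integrating over $z$ bounds the expected error by $C(T+r\log(2\Pi))/Q$. Finally, $\Pi\le\min\{k,(f+1)^d\}$.

(b) The weights sum to at most 1. If the true matrix has weight $W$, then at most $1/W$ matrices have weight at least $W$. The output therefore has error above $z$ with probability at most $e^{-Qz}/W$. Its expected error is at most $(1+\log(1/W))/Q$.

Warren's bound states that $M\ge v$ polynomials of degree at most $g$ in $v$ variables have at most $(8egM/v)^v$ sign patterns (Goldberg and Jerrum 1995). For $M<v$ there are at most $3^v$. Here $v=r\dim x+f\dim\xi$, and $M$ is a fixed multiple of $rf$. Hence $\log K_t=O((r+f)\log(2f))$, with a constant depending on $\Psi_t$. This gives (5) with constant $a$ and $b$. ∎

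## 4. Procedure Replay

### 4.1. The Procedure

The screens make progress when most remaining solutions are heavy. When most are light, a random solution is likely to pass a direct test and remove many others. Doubling the budget adapts to the unknown structure.

**Procedure 3 (Replay)**

*Initialization.* Choose a completion rule. Set $R=\{1,\ldots,k\}$ and $\hat\imath=k+1$.

*Phase $\phi=1,2,\ldots$.* If $R$ is empty, return $\hat\imath$. Otherwise let $r=|R|$, and perform rounds $j=1,2,\ldots$ with fresh seeds.

*Step 1.* Set $Q=2^jr$ and $\beta=\alpha\varepsilon/(12\phi^2j^2)$. Run Procedures 1 and 2 on $R$.

*Step 2.* Draw five *pivots* independently and uniformly from $R$. Accept a pivot if its failure frequency on $n_1$ fresh seeds is at most $\gamma-\varepsilon/4$.

*Step 3.* Flag every solution in $R$ that was rejected by a screen or whose index is at least that of an accepted pivot.

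*Step 4.* If fewer than $r/4$ solutions are flagged, discard the results and start the next round. Otherwise delete the flagged solutions, set $\hat\imath$ to the smallest accepted pivot if there is one, and start the next phase.

### 4.2. Error Allocation and Statistical Validity

We first bound the cost of a phase. Let $\Lambda_\phi=\lambda+\log\phi$.

**Lemma 6.** *Suppose one of the screens satisfies (4) with $q=q(r,\Lambda)\ge r$, nondecreasing in $\Lambda$. Given $R$, the expected cost of phase $\phi$ is at most*
$$C\Lambda_\phi\,q(r,C\Lambda_\phi)+C\Lambda_\phi^2\gamma/\varepsilon^2 .$$

*Proof.* Call a round *adequate* if the expected number of heavy solutions surviving both screens is at most $r/16$. We claim that an adequate round ends the phase with probability at least $3/4$.

If more than half of $R$ is heavy, this follows from Markov's inequality. Otherwise, consider the first $\lceil r/4\rceil$ light solutions. Accepting any of them flags at least $r/4$ solutions. By (3), one of them is drawn and accepted with probability at least $1-(3/4)^5-\beta\ge3/4$.

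Lemma 3 with $d=h=\infty$ gives (4) with $q=C\Lambda r\gamma/\varepsilon^2$ on every instance. Also $\beta/\varepsilon\le1/j^2$ and $\Lambda=O(\Lambda_\phi+\log j)$. So all rounds from some $j_0=O(\Lambda_\phi)$ onward are adequate.

For $j\le j_0$ we have $\Lambda\le C\Lambda_\phi$. The hypothesis then gives $j^*\le j_0$ such that $2^{j^*}r\le Cq(r,C\Lambda_\phi)$ and all rounds $j\ge j^*$ are adequate. Round $j$ costs $O(J2^jr+\Lambda\gamma/\varepsilon^2)$, and round $j^*+t$ is reached with probability at most $4^{-t}$. Summing proves the lemma. ∎

As in the error allocation of Hong et al. (2015), only one feasible solution needs protection.

**Theorem 1.** *On every instance and with any completion rule, Procedure Replay stops almost surely and is correct with probability at least $1-\alpha/2$. If the primary outputs are normal, then together with the ranking step of §2 it makes a good selection with probability at least $1-\alpha$.*

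*Proof.* Each phase removes at least a quarter of $R$, and it ends almost surely by Lemmas 3 and 6.

Let $i^*$ be the first clearly feasible solution, if there is one. Suppose no screen rejects $i^*$ and no infeasible pivot is accepted. Then $\hat\imath$ is always feasible or equal to $k+1$, and $i^*$ can leave $R$ only when $\hat\imath\le i^*$. So the answer is correct.

By Lemmas 3 and 4 and (3), a round violates this supposition with probability at most $(4J+7)\beta\le2\beta/\varepsilon$. The total over all rounds is at most
$$\frac\alpha6\sum_{\phi,j}\frac1{\phi^2j^2}<\frac\alpha2.\qquad ∎$$

### 4.3. Expected Sample Size

Phase $\phi$ starts with at most $(3/4)^{\phi-1}k$ solutions, so there are $O(\log(2k))$ phases. Summing over them, for $p\le4$,
$$\sum_\phi\Lambda_\phi^p(3/4)^{\phi-1}k\le C\lambda^pk,\qquad\sum_\phi\Lambda_\phi^4\le C\lambda^4\log^2(2k).\tag{10}$$

**Theorem 2.** *With any completion rule, Procedure Replay has $\mathrm EN\le C\lambda^2k\gamma/\varepsilon^2$ on every instance. If the VC dimension is at most $d<\infty$ and the breadth at most $h\ge d$, then*
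$$\mathrm EN\le C\lambda^2\kappa(d,h)\,k+\big(C\lambda\log(2k)/\varepsilon^2\big)^{d+3}.$$

*Proof.* Combine Lemmas 3 and 6 with (10). For the first bound use $\Pi\le r$. For the second use $\Pi n_1\le(C\Lambda/\varepsilon^2)^{d+1}$ and $\Lambda_\phi\le C\lambda\log(2k)$. ∎

**Theorem 3.** *If the completion rule has parameters $(a,L)$, then Procedure Replay has*
$$\mathrm EN\le C\lambda^4\,\frac u\varepsilon\Big(\sqrt a\,k+\frac{(1+L)\log^2(2k)}\varepsilon\Big).$$

*Proof.* Combine Lemmas 4 and 6 with (10), and use $\gamma\le u$. ∎

**Corollary 1.**

*(a) With the nearest-neighbor rule, $\mathrm EN=\tilde O\big(uk/\varepsilon+u(1+\tau)/\varepsilon^2\big)$ on every instance.*

*(b) If the failure events are nested in some unknown order, the same rule gives $\mathrm EN=\tilde O\big((\gamma/\varepsilon)(k+1/\varepsilon)\big)$.*

*(c) On a semialgebraic instance, the shortest-description rule gives $\mathrm EN=\tilde O\big((u/\varepsilon)(k+1/\varepsilon)\big)$, with a constant depending only on the formula.*

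*Proof.* Apply Theorem 3 and Lemma 5. In (b) the breadth is at most 1, so (2) bounds $u$. The chain of events is a spanning tree of length at most 1. ∎

## 5. Multiple Secondary Performance Measures

### 5.1. Joint Chance Constraint

A joint constraint on $Y_i^{(1)},\ldots,Y_i^{(m)}$ is the case $Y_i=\min_sY_i^{(s)}$. Call it *componentwise nested* if, for each $s$, the events $\{Y_i^{(s)}<0\}$ are nested in some order that may depend on $s$.

This holds for random right-hand sides, $Y_i^{(s)}=g_s(i)-\xi_s$, with arbitrary functions $g_s$ and an arbitrary joint law of $\xi$. The newsvendor problem of Hong et al. (2015, §6.4) is an example with $m=3$.

**Corollary 2.** *Suppose a joint constraint is componentwise nested and each replication returns all $m$ secondary outputs. There is a polynomial-time completion rule for which*
$$\mathrm EN=\tilde O\big(m^{3/2}\gamma k/\varepsilon+m^2\gamma/\varepsilon^2\big).$$

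*Proof.* Two solutions in an identity submatrix cannot owe their failures to the same component, because that component's events are nested. So the breadth is at most $m$, and $u\le m\gamma\log(e/\gamma)$ by (2).

Apply the nearest-neighbor rule to each component's failure matrix, using the same sampled rows and columns. Output the entrywise maximum, whose error is at most the sum of the component errors. Each component has at most $f+1$ distinct rows, and each scenario cuts at most one edge of its chain. The proof of Lemma 5(a) therefore gives $a=Cm$ and $b=Cm$. Apply Theorem 3. ∎

### 5.2. Multiple Individual Chance Constraints

Now give each constraint its own $\gamma_s$ and $\varepsilon_s$, with $2\varepsilon_s\le\gamma_s\le0.1$. A solution is feasible, or clearly feasible, if it is so for every constraint. Run both screens for every constraint, and accept a pivot only if it passes every test. Use $\beta=\alpha\varepsilon_{\min}/(12m\phi^2j^2)$, where $\varepsilon_{\min}=\min_s\varepsilon_s$.

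**Corollary 3.** *Theorem 1 holds for this procedure. Its expected cost is at most $Cm\sum_s\mathcal B_s$, where $\mathcal B_s$ is any applicable bound from Theorem 2 or 3 for constraint $s$, evaluated with $\lambda=\log(m/(\alpha\varepsilon_{\min}))$.*

*Proof.* The error probability of a round is at most $2m\beta/\varepsilon_{\min}$, so the error bound of Theorem 1 carries over.

Call a solution heavy if it is heavy for some constraint. The expected number of heavy survivors is at most the sum over $s$ of the bounds (4). A light pivot is refused with probability at most $m\beta$. The proof of Lemma 6 therefore applies with $q=\sum_sq_s$ and with $m$ pairs of screens per round. Sum over phases as before. ∎

## 6. Lower Bounds

We return to a single constraint. Let $\mathrm{kl}$ denote Bernoulli relative entropy, so that $\mathrm{kl}(x,y)\le(x-y)^2/(y(1-y))$.

We use the standard change-of-measure inequality (see Kaufmann et al. 2016). If two instances have no correct answer in common, then the relative entropy between the laws of a valid procedure's observations is at least $\mathrm{kl}(\alpha,1-\alpha)\ge c\log(1/\alpha)$. In the instances constructed in §§6.2 and 6.3, we take $Y_i=-Z_i$.

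### 6.1. A Bound for Every Dependence Structure

Call a procedure *in-order* if the $t$th replication of every solution uses seed $t$.

**Theorem 4.** *Suppose $\gamma<p_i\le\gamma+\varepsilon$ for $i=1,\ldots,k_0$, where $k_0\ge1$. Whatever the joint distribution, every valid procedure has*
$$\mathrm EN\ge c\log(1/\alpha)\,\frac\gamma\varepsilon\Big(k_0+\frac1\varepsilon\Big).$$
*Every valid in-order procedure also has $\mathrm EN\ge k_0/(10\varepsilon)$.*

*Proof.* Fix $i\le k_0$ and let $\rho=(\gamma-\varepsilon)/p_i$. Add to each scenario an independent coin that, with probability $1-\rho$, turns a failure of $i$ into a success. In the new instance the only correct answer is $i$. In the original instance that answer is wrong.

Couple the two runs. They agree unless an altered output is observed. Let $\mathcal E$ be the event that the original run does not return $i$, so $\Pr\{\mathcal E\}\ge1-\alpha$. By Jensen's inequality,
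$$\alpha\ge\mathrm E[\rho^{N_i};\mathcal E]\ge\Pr\{\mathcal E\}\,\rho^{\mathrm E[N_i\mid\mathcal E]} .$$
Since $\log(1/\rho)\le4\varepsilon/\gamma$, we get $\mathrm EN_i\ge c\log(1/\alpha)\gamma/\varepsilon$.

Next reweight $P$ so that $p_1=\gamma-\varepsilon$, keeping the conditional laws given $Z_1$. Even if its scenario is revealed completely, each new seed contributes relative entropy $\mathrm{kl}(p_1,\gamma-\varepsilon)\le C\varepsilon^2/\gamma$. Hence $\mathrm EN\ge c\log(1/\alpha)\gamma/\varepsilon^2$. Averaging the two bounds proves the first claim.

For an in-order procedure, return to the coupling and let $t=\lfloor1/(4\varepsilon)\rfloor$. One of the first $t$ outputs of $i$ is altered with probability at most $2\varepsilon t\le1/2$. The two answers agree with probability at most $2\alpha$. Thus $\Pr\{N_i\le t\}\le0.6$, and $\mathrm EN_i\ge0.4(t+1)\ge1/(10\varepsilon)$. ∎

When $k_0\ge k/2$, Corollary 1(b), and Corollary 2 for fixed $m$, are therefore optimal on each such instance up to logarithmic factors.

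**Remark 2.** The cost $\gamma/\varepsilon$ is specific to selection. Suppose a procedure must label every solution as feasible or infeasible, and $\gamma-2\varepsilon\le p_i\le\gamma-\varepsilon$. The same coupling, with a coin that turns successes into failures with probability $4\varepsilon$, gives $\mathrm EN_i\ge c/\varepsilon$ even with replay.

### 6.2. The Optimal Cost per Solution

**Lemma 7.** *Let $d\ge1$, $\Delta=\lceil\sqrt d\rceil$ and $H\ge4d$. Consider an adaptive algorithm that makes at most $H/200$ membership queries to a uniformly random subset of $\{1,\ldots,H\}$ of given size. Its output laws for sizes $d-\Delta$ and $d$ are within total variation distance $1/2$.*

*Proof.* We may assume that exactly $\lfloor H/200\rfloor$ distinct points are queried. By symmetry, the answers are draws without replacement. After $j$ queries with $z$ hits, the two probabilities of a hit are
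$$\frac{d-\Delta-z}{H-j}\quad\text{and}\quad\frac{d-z}{H-j}\le\frac12 .$$
Their relative entropy is at most $4\Delta^2/(H(d-z))$.

Under size $d-\Delta$, we have $d-z\ge1$, and the mean and variance of $z$ are at most $d/4$. Chebyshev's inequality gives $\Pr\{z>d/2\}\le4/d$, so $\mathrm E[1/(d-z)]\le6/d$. Since $\Delta^2\le4d$, each query contributes at most $96/H$ in expectation. The total is less than $1/2$, and Pinsker's inequality completes the proof. ∎

**Theorem 5.** *For all $1\le d\le h\le\infty$, every $k$ and every valid procedure, there is an instance with VC dimension at most $d$ and breadth at most $h$ on which $\mathrm EN\ge c\,\kappa(d,h)\,k$.*

*Proof.* Let
$$d_0=\max\{1,\min\{d,\lfloor\gamma^2/(64\varepsilon^2)\rfloor\}\},\qquad\Delta=\lceil\sqrt{d_0}\rceil .$$
Then $n^*/12\le\sqrt{d_0}/\varepsilon\le n^*$ and $\sqrt{d_0}\le\gamma/(2\varepsilon)$.

Both constructions below have $H$ scenarios called *atoms*, each of probability $2\varepsilon/\Delta$. There is also a *core* scenario on which every solution fails, and one remaining scenario on which none fails. The core probability is chosen to make $p_i=\gamma+\varepsilon$ for all $i$. The random sets used for different solutions are independent.

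*Construction A.* Suppose $h\ge4d_0$, and let $H=\min\{h,\lfloor\Delta/(4\varepsilon)\rfloor\}$. Since $\gamma\le0.1$, we have $H\ge4d_0$. Each solution fails on a uniformly random set of $d_0$ atoms. These have probability at most $\gamma$, and all atoms together have probability at most $1/2$, so the instance is well defined. Its VC dimension is at most $d_0$ and its breadth at most $H$. The alternative for solution $i$ is to fail on only $d_0-\Delta$ random atoms.

*Construction B.* Suppose $\gamma\ge8\varepsilon$, and let $H=\lfloor\gamma\Delta/(2\varepsilon)\rfloor\ge4d_0$. The atoms have total probability at most $\gamma$. Each solution fails on all atoms except a uniformly random set of $d_0-\Delta$. An identity submatrix of order at least 2 uses only atoms, so the breadth is at most $d_0-\Delta+1\le d_0$. The same bound then holds for the VC dimension. The alternative for solution $i$ is to succeed on $d_0$ random atoms.

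In either construction, the alternative has $p_i=\gamma-\varepsilon$, and $i$ is its only correct answer. Reveal all scenarios and all other solutions for free. A replication of $i$ is then at most one membership query.

Let $t=\lfloor H/200\rfloor$. The event $\{N_i\le t,\ \hat\imath\ne i\}$ has probability at most $\alpha$ under the alternative. By Lemma 7, it has probability at most $\alpha+1/2$ under the construction, where also $\Pr\{\hat\imath=i\}\le\alpha$. Hence $\mathrm EN_i\ge0.4(t+1)\ge H/500$. Summing over $i$ shows that some realization of the construction has $\mathrm EN\ge kH/500$.

Construction B gives the bound $ck\gamma n^*$. If it does not apply, then $\gamma n^*\le64$, and Theorem 4 gives the same bound on identical solutions. Construction A gives $ck\min\{h,n^*\}$. If it does not apply, then $h<4d_0\le2\gamma n^*$, and the first bound suffices. ∎

The setup term in Theorem 2 is $o(k)$. As $k\to\infty$, the minimax cost per solution therefore lies between $c\kappa(d,h)$ and $C\lambda^2\kappa(d,h)$.

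We can also classify individual models. A *model* is a family $\mathcal A$ of subsets of $\Omega$. Its instances consist of any distribution $P$ and any $k$ failure events from $\mathcal A$, with repetition allowed.

**Corollary 4.** *Suppose some scenario belongs to every member of $\mathcal A$ and some scenario belongs to none. As $k\to\infty$, the minimax expected cost per solution of valid procedures on $\mathcal A$ is as follows, up to a factor $\lambda^2$ and constants depending on $\mathcal A$.*

| Model | Cost per solution |
|---|---|
| Infinite VC dimension | $\gamma/\varepsilon^2$ |
| Finite VC dimension, infinite breadth | $1/\varepsilon$ |
| Finite breadth | $\gamma/\varepsilon$ |

*Proof.* Theorem 2 gives the upper bounds. A model of the first kind realizes Construction A with $d=h=\infty$ on a shattered set. A model of the second kind realizes it with $d=1$ and $h=\infty$ on an identity submatrix. For the third kind, put probability $\gamma+\varepsilon$ on the scenario that always fails and the rest on the one that never fails, and apply Theorem 4. ∎

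### 6.3. Optimality for Finite $k$

The next result matches every term of Corollary 1(a).

**Theorem 6.** *Let $8\gamma\le u_0\le1$ and $2u_0\le\tau_0\le k\gamma$. For every valid procedure, there is an instance with $u\le u_0$ and $\tau\le\tau_0$ on which*
$$\mathrm EN\ge c\big(u_0k/\varepsilon+u_0(1+\tau_0)/\varepsilon^2\big).$$

*Proof.* Use Construction A with $d_0=1$ and $H=\lfloor u_0/(4\varepsilon)\rfloor\ge4$. Then $u\le\gamma+u_0/2\le u_0$ and $\tau\le\gamma+\varepsilon+4\varepsilon H\le2u_0$. This gives the bound $cu_0k/\varepsilon$.

Next take an event of probability $v\ge8\gamma$. On it, let the first $K$ solutions fail independently with probability $(\gamma+\varepsilon)/v$. There are no other failures. Then $u\le\min\{v,2K\gamma\}$ and $\tau\le2K\gamma$.

Lowering the conditional failure probability of solution $i\le K$ to $(\gamma-\varepsilon)/v$ makes $i$ the only correct answer. Even if the event is revealed, only replications of $i$ contribute relative entropy, each at most $C\varepsilon^2/(v\gamma)$. Hence $\mathrm EN\ge cKv\gamma/\varepsilon^2$.

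Taking $(v,K)=(1,\lfloor u_0/(2\gamma)\rfloor)$ gives $cu_0/\varepsilon^2$. Taking $(v,K)=(u_0,\lfloor\tau_0/(2\gamma)\rfloor)$ gives $cu_0\tau_0/\varepsilon^2$. The largest of the three bounds is at least their average. ∎

## 7. Conclusions

When seeds can be replayed, common random numbers can change the order of the feasibility effort in CCSB without any assumption being added to the statistical guarantee. Up to logarithmic factors, VC dimension and breadth determine the minimax cost per solution for large $k$. For nested failures, and for joint constraints with a fixed number of random right-hand sides, the product of $k$ and $1/\varepsilon$ in the total cost becomes a sum.

Several limitations remain. Our constants are large, and we have not run numerical experiments. The setup term in Theorem 2 is exponential in $d$, and Corollary 1(c) bounds replications but not computing time. We do not claim that the dependence on $m$ in §5 is optimal. Finally, the ranking cost (1) is paid separately, so the savings matter most when feasibility checking dominates the effort.
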